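# A Short Convergence Proof for Adaptive Multi-stage Sampling in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Chang, Fu, and Marcus that adaptive multi-stage sampling yields an asymptotically unbiased estimate of the optimal value of a finite horizon Markov decision process with countable state space. No bandit regret theorem is used. We write down the selection rule at the last time an action is sampled and take expectations, so that a tail estimate is needed for only one action and on only one side. The resulting inequality gives convergence, uniformly in the initial state. It also gives the bias bound $O(H\ln N/N)$, for horizon $H$ and $N$ samples per visited state, whenever the positive action gaps are bounded away from zero, as they are for finite state spaces. An example shows that this rate can fail otherwise.

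**Keywords:** adaptive sampling, Markov decision process, multi-armed bandit problem, Wald's equation

## 1 Introduction

This paper simplifies the convergence analysis of the adaptive multi-stage sampling (AMS) algorithm of Chang, Fu, and Marcus (2002). AMS estimates the optimal value of a Markov decision process (MDP) with horizon $H$ by taking $N_i$ samples at each state that it visits in stage $i$. The main theorem of their report, Theorem 3.1, says that the expected estimate tends to the optimal value as the $N_i$ tend to infinity. It is followed by a bound of order $\sum_i(\ln N_i)/N_i$ on the bias. The report allows a countable state space, while the journal version (Chang, Fu, Hu, and Marcus 2005) treats a finite one.

The original proof rests on the regret theorem of Auer, Cesa-Bianchi, and Fischer (2002) for the bandit rule UCB1, which continues the work of Lai and Robbins (1985) and Agrawal (1995). That theorem carries most of the difficulty. Its proof fixes a threshold number of samples for each inferior action and shows that exceeding the threshold requires a large deviation, either of that action or of the best one. The short treatments of Slivkins (2019) and Krishnamurthy (2025) also control the sample means of all the actions. Chang, Fu, and Marcus then use Wald's equation to convert regret into bias.

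Our observation is that Wald's equation, which is needed in any case, can replace the whole deviation analysis of the inferior actions. After multiplication by the number of samples, the index of an action is linear in the *sum* of its samples, and the expectation of that sum is known exactly. The only outside results we use are the inequalities of Hoeffding, Jensen, and Cauchy–Schwarz.

Section 2 describes the model and the algorithm, and Section 3 contains the entire proof. Section 4 compares the proof and the statement with earlier ones, and Section 5 closes with some remarks.

## 2 Adaptive Sampling Algorithm

### 2.1 Background

Let the state space $X$ be countable and the action space $A$ finite, with $|A|\ge2$. Action $a$ at state $x$ earns $R(x,a)$ and leads to state $y$ with probability $P(x,a)(y)$. Fix a horizon $H$ and a discount factor $0<\gamma\le1$. As in the original theorem, we assume $0\le R\le 1/H$. The optimal values are given by $V_H^*=0$ and, for $i=H-1,\dots,0$,

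$$Q_i^*(x,a)=R(x,a)+\gamma\sum_{y\in X}P(x,a)(y)V_{i+1}^*(y),\qquad V_i^*(x)=\max_{a\in A}Q_i^*(x,a).$$

In particular, $0\le V_i^*\le 1$. We call the numbers $V_i^*(x)-Q_i^*(x,a)$ the *gaps* of the MDP.

We use the inequality of Hoeffding (1963) in the following form. If $Z_1,\dots,Z_s$ are independent, take values in $[0,1]$, and have mean $v$, then for $c>0$,

$$\Pr\{(Z_1+\dots+Z_s)/s\le v-c\}\le e^{-2sc^2}.\tag{1}$$

### 2.2 Algorithm description

Figure 1 defines the estimate $\hat V_i(x)$. We suppress its dependence on the sample sizes $N_i,\dots,N_{H-1}$, each of which is at least $|A|$.

> **AMS at stage $i$ and state $x$**
>
> If $i=H$, return $0$. Otherwise, to *sample* action $a$ means to draw $y$ from $P(x,a)$, compute $\hat V_{i+1}(y)$ by a recursive call, and record $R(x,a)+\gamma\hat V_{i+1}(y)$. Every sample uses fresh randomness. Among the first $t$ samples, let $T_a(t)$ be the number that belong to $a$, and let $S_a(t)$ be their sum.
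>
> - **Initialization:** Take one sample of every action.
> - **Loop:** For $t=|A|,\dots,N_i-1$, take sample number $t+1$ from an action that maximizes the index
> $$I_a(t)=\frac{S_a(t)}{T_a(t)}+\sqrt{\frac{2\ln t}{T_a(t)}}.$$
> - **Exit:** Return $\hat V_i(x)=\frac1{N_i}\sum_{a\in A}S_a(N_i)$.

Figure 1: The AMS algorithm of Chang, Fu, and Marcus (2002)

The original report writes the output as the average of the sample means $S_a/T_a$ with weights $T_a/N_i$, which is the same number. Ties may be broken by any fixed rule that uses the past samples of the call and independent randomization. Backward induction shows that all samples and outputs at stage $i$ lie in $[0,(H-i)/H]\subseteq[0,1]$.

## 3 Convergence Analysis

**Theorem 3.1** *Assume $0\le R\le1/H$, and run AMS with any $N_0,\dots,N_{H-1}\ge|A|$. Put $L_i=(\ln N_i)/N_i$.*

*(a) For every $x\in X$,*

$$0\le V_0^*(x)-E[\hat V_0(x)]\le4\sum_{i=0}^{H-1}\sqrt{|A|L_i}.\tag{2}$$

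*Hence $E[\hat V_0(x)]\to V_0^*(x)$ uniformly in $x$ as $\min_iN_i\to\infty$, and*

$$\lim_{N_0\to\infty}\lim_{N_1\to\infty}\cdots\lim_{N_{H-1}\to\infty}E[\hat V_0(x)]=V_0^*(x),\tag{3}$$

*where an inner limit that does not exist may be read as either an upper or a lower limit.*

*(b) Suppose that every positive gap is at least $\Delta$, for some $\Delta\in(0,1]$. Then for every $x\in X$,*

$$V_0^*(x)-E[\hat V_0(x)]\le\frac{64|A|}{\Delta^2}\sum_{i=0}^{H-1}L_i.\tag{4}$$

*Once the right side of (4) is at most $1$, the factor $64|A|/\Delta^2$ can be replaced by $32|A|/\Delta$.*

Section 4.2 shows that neither the proviso on inner limits nor the hypothesis in (b) can be dropped.

**Proof of Theorem 3.1:**

We first analyze a single call.

**Lemma 3.1** *Apply the selection rule of Figure 1 for a total of $n\ge|A|$ samples, where the $s$th sample of action $a$ is $Z_{a,s}$. Suppose that the variables $Z_{a,s}$ are independent, take values in $[0,1]$, and have means $E[Z_{a,s}]=q_a$. Put $v=\max_aq_a$ and $m_a=E[T_a(n)]$. Then for every $a$ we have $E[S_a(n)]=q_am_a$ and*

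$$(v-q_a)\,m_a\le\sqrt{2m_a\ln n}+2\le4\sqrt{m_a\ln n}.\tag{5}$$

**Proof of Lemma 3.1:**

Write $T=T_a(n)$ and $S=S_a(n)$. Whether $a$ receives an $s$th sample is decided without looking at $Z_{a,s}$. This gives Wald's equation,

$$E[S]=\sum_{s=1}^nE[Z_{a,s}\mathbf 1\{T\ge s\}]=q_a\sum_{s=1}^n\Pr\{T\ge s\}=q_am_a.$$

Fix an action $a^*$ with mean $v$. Let $\tau$ be the last time $t$ in the loop at which $I_{a^*}(t)<v$, with $\tau=0$ if there is none. The count $T_{a^*}(t)$ is one of $s=1,\dots,t$. A union bound over $s$, using (1) with $c=\sqrt{2(\ln t)/s}$, gives $\Pr\{I_{a^*}(t)<v\}\le t\cdot t^{-4}$. Hence

$$E[\tau]\le\sum_{t\ge2}t\cdot t^{-3}<1.$$

On every sample path,

$$v(T-1)\le S+\sqrt{2T\ln n}+\tau.\tag{6}$$

This is clear if $T-1\le\tau$, since $v\le1$. Otherwise $T\ge2$, and the last sample of $a$ was chosen in the loop at a time $t\ge T_a(t)=T-1>\tau$. Therefore

$$v\le I_{a^*}(t)\le I_a(t)\le\frac{S}{T-1}+\sqrt{\frac{2\ln n}{T-1}},$$

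and multiplying by $T-1$ gives (6).

Taking expectations in (6) and using $E[\sqrt T]\le\sqrt{m_a}$ gives the first inequality in (5). The second holds because $m_a\ln n\ge\ln2$ and $\sqrt2+2/\sqrt{\ln 2}<4$. ∎

To pass from one call to $H$ stages, put $b_i(x)=V_i^*(x)-E[\hat V_i(x)]$ and $\epsilon_i=\sup_xb_i(x)$, so that $b_H=0$. Fix $i<H$ and $x$, and assume inductively that $b_{i+1}\ge0$. Lemma 3.1 applies to the call at $(i,x)$, with $n=N_i$ and

$$q_a=Q_i^*(x,a)-\gamma\sum_{y\in X}P(x,a)(y)\,b_{i+1}(y)\ \in\ [\,Q_i^*(x,a)-\epsilon_{i+1},\ Q_i^*(x,a)\,].$$

Since $\sum_am_a=n$, it gives

$$b_i(x)=\sum_{a\in A}\frac{m_a}{n}\bigl(V_i^*(x)-q_a\bigr)\ge0.$$

Let $\phi$ be the set of actions with positive gap at $(i,x)$. Every $a\notin\phi$ satisfies $V_i^*(x)-q_a\le\epsilon_{i+1}$. There is at least one such action, so also $V_i^*(x)-v\le\epsilon_{i+1}$. Consequently,

$$b_i(x)\le\epsilon_{i+1}+\frac1n\sum_{a\in\phi}(v-q_a)\,m_a.\tag{7}$$

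*(a)* By (5), (7), and $\sum_a\sqrt{m_a}\le\sqrt{|A|n}$, we have $\epsilon_i\le\epsilon_{i+1}+4\sqrt{|A|L_i}$. Summing over $i$ proves (2). Taking an upper or lower limit in $N_i$ preserves (2) and removes the $i$th term from its right side. Doing so for $i=H-1,\dots,0$ proves (3).

*(b)* Squaring (5) gives $(v-q_a)^2m_a\le16\ln n$. If $\epsilon_{i+1}\le\Delta/2$, then every $a\in\phi$ has

$$v-q_a\ge V_i^*(x)-\epsilon_{i+1}-Q_i^*(x,a)\ge\Delta/2,$$

and (7) yields $\epsilon_i\le\epsilon_{i+1}+32|A|L_i/\Delta$. Put $B=(32|A|/\Delta)\sum_iL_i$, so that the right side of (4) is $2B/\Delta$. If $B\le\Delta/2$, the step just proved applies successively for $i=H-1,\dots,0$ and gives $\epsilon_0\le B\le 2B/\Delta$. If $B>\Delta/2$, then $\epsilon_0\le1<2B/\Delta$. This proves both assertions of (b). ∎

## 4 Comparison with Earlier Analyses

Nothing in this section is needed for the proof above.

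### 4.1 The proofs

Written out in full, the original proof includes that of Theorem 1 of Auer, Cesa-Bianchi, and Fischer (2002). For an action with $d=v-q_a>0$, that argument introduces the threshold $\lceil8(\ln n)/d^2\rceil$ and splits each selection beyond it into three events. It excludes one event by the choice of threshold, and sums tail bounds for the other two over the time and two sample counts. Bubeck and Cesa-Bianchi (2012) streamline the summation and keep this structure.

The shortest earlier arguments known to us work on a single event on which all sample means are accurate on both sides (Slivkins 2019, Section 1.3; Krishnamurthy 2025). They are formulated for a confidence level fixed in advance. The index in Figure 1 uses the current time, so it calls for an additional step to handle the early rounds.

Lemma 3.1 treats the actual index, with no threshold and no tail bound for any action other than $a^*$. Because (5) does not divide by a gap, it gives the uniform bound (2) directly, with no separation of small gaps from large ones and no interchange of limits. Nothing is lost in the constants. Substituting $\sqrt{2m_a\ln n}\le dm_a/2+(\ln n)/d$ in the first inequality of (5) gives

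$$d\,m_a\le\frac{2\ln n}{d}+4\le\frac{8\ln n}{d},$$

where the last step uses $d\le1$ and $6\ln2>4$. Summed over the inferior actions, this implies the regret theorem that the original proof cites.

The individual ingredients have precedents:

- The tail estimate for $a^*$ comes from Auer, Cesa-Bianchi, and Fischer (2002).
- Viewing a call as a bandit problem, computing its mean by Wald's equation, and propagating the bias backwards are due to Chang, Fu, and Marcus (2002).
- Examining the last selection of an action is a standard device (see, e.g., Slivkins 2019), as is the use of a last time at which an estimate is inaccurate.
- Applying Wald's equation at a square-root boundary is classical in sequential analysis. The closest use we know in the bandit literature is by Ren and Zhang (2024), who bound a Brownian crossing time in this way within an analysis of Gaussian rewards.
- The leading constant $2$ is known for closely related indices (Lattimore and Szepesvári 2020, Chapter 8; Ren and Zhang 2024).

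Our contribution is to obtain the whole analysis from the expectation of (6), and to run the recursion (7) with the gaps of the true MDP.

### 4.2 The statements

The original rate is stated without a gap hypothesis. Its one-stage constant, however, contains the reciprocal of the smallest positive value of $v-q_a$, which depends on the state and on the later sample sizes. The original recursion treats this constant as uniform. Any such uniform lower bound implies our hypothesis in (b), because $q_a\to Q_i^*(x,a)$ as the later sample sizes grow. Our hypothesis also holds for every finite $X$, even when optimal actions are not unique. For general countable $X$, the rate is false.

**Example 4.1** Take $H=2$, $\gamma=1$, $A=\{1,2\}$, and $X=\{0,1,2,\dots\}$. At state $0$, both actions earn nothing and lead to $k\ge1$ with probability $2^{-k}$. Each state $k\ge1$ is absorbing, with $R(k,1)=4^{-k}$ and $R(k,2)=0$.

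Let $N_0=N_1=n=16^k$. The stage-1 call at state $k$ has deterministic samples and gap $n^{-1/2}$. We claim that its final counts satisfy $T_2\ge n/9$. If not, then $T_1-1\ge n/4$. Comparing the two indices at the last selection of action 1 and dividing by $\sqrt{2\ln t}>1$ gives the contradiction

$$3n^{-1/2}<T_2^{-1/2}\le n^{-1/2}+(T_1-1)^{-1/2}\le3n^{-1/2}.$$

Hence $b_0(0)=\sum_{j\ge1}2^{-j}b_1(j)\ge2^{-k}4^{-k}/9=n^{-3/4}/9$, which is not $O((\ln n)/n)$.

The original theorem also writes (3) without discussing whether the inner limits exist. They need not exist, because the selection rule is discontinuous at ties.

**Example 4.2** Take $H=2$, $\gamma=1$, $A=\{1,2,3\}$, and $X=\{x,y,y',z\}$. The rewards are zero at $x$ and $z$, are $(\frac12,\frac16,\frac16)$ at $y$, and are $(\frac12,0,\frac14)$ at $y'$. From $x$, actions 1 and 3 lead to $y$, and action 2 leads to $y'$ or $z$ with equal probability. The other states are absorbing.

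Put $n=N_1$ and $u=2\ln n$. In a stage-1 call at $y$ or $y'$, let $T$ be the final count of an action with gap $d>0$. Its last selection shows that $T\le1+u/d^2$. Action 1 therefore receives $n-O(\ln n)$ samples. Its last selection, at a time $t=n-O(\ln n)$, shows that $\sqrt{2(\ln t)/T}\le d+O(\sqrt{(\ln n)/n})$, so $T\ge u/d^2-o(1)$.

Let $n\to\infty$ along a sequence on which the fractional part of $u$ tends to $\theta$, where $\theta=0.05$ or $\theta=0.12$. Both sequences exist, since $u\to\infty$ with increments tending to zero. As $d^{-2}\in\{4,9,16\}$, eventually $T=\lfloor u\rfloor/d^2+\lceil\theta/d^2\rceil$, and

$$n\bigl(\hat V_1(y)-\hat V_1(y')\bigr)=\tfrac12\lceil4\theta\rceil+\tfrac14\lceil16\theta\rceil-\tfrac23\lceil9\theta\rceil.$$

This equals $\frac1{12}$ on the first sequence and $-\frac13$ on the second. Thus both estimates tend to $\frac12$, but their order differs on the two sequences.

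Now fix $N_0=3m+1$ with $m\ge1$. Compare the calls at $x$ along the two sequences for large $n$, using the same successive destinations for action 2. Both runs proceed in rounds that sample each action once, up to and including the round in which $z$ first occurs.

Suppose $z$ occurs in the first $m$ rounds. After that round the two runs have the same counts and the same limiting sums. From then on, the limiting index of action 2 never ties with another. Indeed, its limiting sample mean is a rational number below $\frac12$, so a tie would make $\ln t$ algebraic, whereas $\ln t$ is transcendental for integers $t\ge2$ by the Hermite–Lindemann theorem. The runs therefore continue identically, up to interchanging actions 1 and 3, and have the same limiting output.

With the remaining probability $2^{-m}$, state $z$ does not occur in the first $m$ rounds. The final sample then goes to action 1 or 3 on the first sequence, with limiting mean $\frac12$, and to action 2 on the second, with limiting mean $\frac14$. The two subsequential limits of $E[\hat V_0(x)]$ thus differ by $2^{-m}/(4N_0)$. The inner limit in (3) fails to exist for infinitely many $N_0$, whatever the tie-breaking rule.

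## 5 Concluding Remarks

The proof uses only that the samples within a call are independent, lie in $[0,1]$, and have the stated means. It therefore applies unchanged when each transition comes with a random reward in $[0,1/H]$ of mean $R(x,a)$. Other nonnegative bounded rewards are covered by rescaling them before the algorithm is run.

Independence comes from the fact that AMS starts a fresh recursive call for every sample. Tree search methods that reuse statistics between visits produce samples with changing distributions (see Shah, Xie, and Xu 2019). Lemma 3.1 does not apply to those methods.
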